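# Minimax doubly robust kernel machines with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax excess risk of doubly robust classification when a block of $d_2$ covariates is missing at random. First, we construct a kernel machine with positive balancing weights. For general convex losses, it satisfies the complete-data oracle inequality up to a product of the errors of the propensity score and the imputation model. Second, suppose that these two models have uniform errors $\delta_\pi$ and $\delta_F$, the latter measured between distribution functions. Under noise exponent $q$ and margin-noise exponent $\gamma$, the minimax excess risk is of the order of the complete-data rate plus $\min\{\delta_\pi^{1+q},(\delta_\pi\delta_F)^{\gamma/(\gamma+d_2)}\}$. A classifier computed by convex programming attains this rate, without logarithmic factors and without knowledge of either error.

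**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 62D10.

**Keywords and phrases:** Classification, missing covariates, kernel machines, balancing weights, double robustness, minimax rates.

## 1. Introduction

A classifier is often trained on records in which some covariates are absent. For instance, an expensive assay may be ordered for only some patients, according to their diagnosis and routine measurements. The assay is then missing at random (MAR), and the complete records form a biased sample. The bias can be corrected with a model for the probability of a complete record, or with a model for the missing values. A doubly robust method uses both models and remains consistent when one is wrong (Robins et al., 1994). We ask how accurate such a classifier can be, given the accuracy of the two models.

Several authors have studied classification with missing covariates. Mojirsheibani and Montazeri (2007) and Chenouri et al. (2009) obtained consistent nonparametric and empirical risk classifiers. Stewart et al. (2018) compared strategies for support vector machines. Sell et al. (2024) derived minimax rates under an anova-type decomposition of the regression function. Ray Choudhury et al. (2026) gave minimax results for logistic regression with covariates missing completely at random. These results do not describe the joint effect of two inaccurate working models.

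The closest work is Liu and Goldberg (2023), who built a doubly robust kernel machine from a convex augmented loss. They assume that the estimated conditional distribution function and propensity score converge uniformly, at rates $n^{-\rho_1}$ and $n^{-\rho_2}$, to limits of which at least one is correct. Their Theorem 4.3 bounds the transformed excess risk by an approximation error, a stochastic error, and a nuisance term of order
$$C_\phi(\lambda^{-1/2})\,\lambda^{-1/2}n^{-\min(\rho_1,\rho_2)}. \tag{1.1}$$
Here $\lambda$ is the tuning parameter and $C_\phi$ is a Lipschitz constant of the loss. The slower model governs (1.1), even when it is the wrong one, and nothing is gained when both models are correct.

In this paper, we first construct a kernel machine whose nuisance term is a product of errors (Theorem 4.1). The wrong model need not converge, and the imputation model need not have a density with respect to the truth. With one more constraint, the machine is consistent when both models are wrong (Theorem 4.2).

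Our main result, Theorem 4.3, identifies the best possible rate. Under the standard noise conditions for Gaussian kernel machines in dimension $d$, with errors measured as in Liu and Goldberg (2023), this rate is
$$n^{-\alpha}+\min\left\{\delta_\pi^{1+q},\ (\delta_\pi\delta_F)^{\gamma/(\gamma+d_2)}\right\},\qquad \alpha=\frac{\gamma(q+1)}{\gamma(q+2)+d(q+1)}. \tag{1.2}$$
The theory of orthogonal losses (Foster and Syrgkanis, 2023) suggests a remainder $\delta_\pi\delta_F$. By (1.2), no classifier achieves that remainder in general. The product enters through a fractional power that depends on the number of missing covariates.

The construction draws on earlier ideas. Adjusting initial weights so that they balance the predictions of a model goes back to Deville and Särndal (1992) and Wu and Sitter (2001). Approximate balance was developed by Zubizarreta (2015), Kallus (2018), and Hirshberg and Wager (2021). Gu et al. (2026) use localized constraints similar to ours to estimate a scalar parameter. Van der Laan et al. (2024) restore the convexity of a doubly robust risk by adjusting the outcome model instead. Our selection rule is related to that of Lepskii (1991). The lower bound uses the random-sign method of Robins et al. (2009), in the structure-agnostic formulation of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). For complete data, the exponent $\alpha$ is known from Steinwart and Christmann (2008, Chap. 8).

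Section 2 gives the notation and assumptions. Section 3 constructs the loss, Section 4 states the risk bounds, and Section 5 discusses their scope. Computation and proofs are in the appendices.

## 2. Notation and preliminaries

Let $Y\in\{-1,1\}$, and let $X=(X_1,X_2)$ take values in a compact set $\mathcal X=\mathcal X_1\times\mathcal X_2\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1,d_2\ge1$ and $d=d_1+d_2$. Denote the law of $(X,Y)$ by $\mathrm P$, and put $g(x)=\mathrm E(Y\mid X=x)$. The risk of $f$ is $\mathcal R(f)=\mathrm P[Y\ne\operatorname{sign}\{f(X)\}]$, and $\mathcal R^*$ is the Bayes risk.

The vector $V=(X_1,Y)$ is always observed, while $X_2$ is observed only if $R=1$. We have $n$ independent copies of $(R,V,RX_2)$. Let $\pi^0(v)=\mathrm P(R=1\mid V=v)$, and let $F^0(\cdot\mid v)$ be the conditional distribution function of $X_2$. Their estimators are $\widehat\pi$ and $\widehat F$.

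**Assumption 1.** *$R$ and $X_2$ are independent given $V$, and $c_\ell\le\pi^0,\widehat\pi\le1$ for a known $c_\ell>0$. The pair $(\widehat\pi,\widehat F)$ is independent of the sample.*

The last requirement can be met by sample splitting, and we condition on $(\widehat\pi,\widehat F)$. Put $W=1/c_\ell$, $w^0=1/\pi^0$, and $\widehat w=1/\widehat\pi$.

We write $\|\cdot\|_s$ for the $L_s(\mathrm P)$ norm and $\mathbb P_n$ for the sample average. The empirical inner product and norms are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_{n,s}$, with $\|\cdot\|_n=\|\cdot\|_{n,2}$. Fix $s\in\{2,\infty\}$ and define
$$e_\pi(v)=|\widehat\pi(v)-\pi^0(v)|,\qquad e_F(v)=\sup_{x_2}|\widehat F(x_2\mid v)-F^0(x_2\mid v)|,$$
together with $\widehat\delta_\pi=\|e_\pi\|_{n,s}$ and $\widehat\delta_F=\|e_F\|_n$. For bounded $u$, let
$$m^0_u(v)=\int u(x_1,x_2,y)\,F^0(dx_2\mid v),\qquad \widehat m_u(v)=\int u(x_1,x_2,y)\,\widehat F(dx_2\mid v).$$

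Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel $k$ bounded by one. Fix $\lambda\in(0,1]$ and put $\Lambda=(W/\lambda)^{1/2}$. For $M>0$, let $\operatorname{clip}(t)$ be the point of $[-M,M]$ nearest to $t$.

**Assumption 2.** *The loss $\phi\ge0$ is convex, with $\phi(0)\le1$ and $\phi'(0)<0$. Moreover, $\phi\{\operatorname{clip}(t)\}\le\phi(t)$ for $|t|\le\Lambda$.*

The last condition always holds with $M=\Lambda$. For the hinge and quadratic losses we take $M=1$. Let $B$ and $L$ be the maximum and the Lipschitz constant of $\phi$ on $[-M,M]$. Put $\mathcal R_\phi(f)=\mathrm E\phi\{Yf(X)\}$, with infimum $\mathcal R_\phi^*$ over measurable $f$, and define
$$\ell_f(x,y)=\phi[y\operatorname{clip}\{f(x)\}],\qquad \mathcal E(f)=\mathrm P\ell_f-\mathcal R^*_\phi,\qquad \mathcal E_\lambda(f)=\lambda\|f\|_{\mathcal H}^2+\mathcal E(f).$$
By Theorems 1 and 2 of Bartlett et al. (2006),
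$$\psi\{\mathcal R(f)-\mathcal R^*\}\le\mathcal E(f), \tag{2.1}$$
where $\psi(t)=\phi(0)-\inf_z\{\frac{1+t}2\phi(z)+\frac{1-t}2\phi(-z)\}$. In particular, $\psi(t)=t$ for the hinge loss and $\psi(t)=t^2$ for the quadratic loss.

**Assumption 3.** *For some $A\ge1$, one of the following holds.*

*(i) $p\in(0,2)$, and the covering numbers of the unit ball $\mathcal H_1$ satisfy $\log\mathcal N(\mathcal H_1,\epsilon,L_2(Q))\le A\epsilon^{-p}$ for all $\epsilon>0$ and all probability measures $Q$.*

*(ii) $p=0$, and the functions in $\mathcal H$ are constant on the cells of a partition of $\mathcal X$ into $A$ cells.*

Case (i) is the entropy assumption of Liu and Goldberg (2023) with $p<2$. A bound for all empirical measures extends to all $Q$, up to a constant, by the law of large numbers applied to finite packings.

**Assumption 4.** *For some $\Gamma>0$ and $\vartheta\in[0,1]$, all $f,f'\in\mathcal H$ satisfy $\|\ell_f-\ell_{f'}\|_2^2\le\Gamma\{\mathcal E_\lambda(f)+\mathcal E_\lambda(f')\}^\vartheta$.*

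This assumption is not a restriction, since it always holds with $(\Gamma,\vartheta)=(B^2,0)$ and with $(2L^2/\lambda,1)$. It lets the bound benefit from better values, such as $(32,1)$ for the quadratic loss.

## 3. Balanced convex loss

### 3.1. Balancing weights

An augmented loss gives negative weight to some imputed records. We use the imputation model only to constrain the weights of the complete records, so the loss remains convex.

Fix $b\ge1$ and put $J=1+\lceil\log_2\Lambda\rceil$. For $r\ge1$, define
$$\mathcal U_r=\{\ell_f-\ell_{f'}:\|f\|_{\mathcal H},\|f'\|_{\mathcal H}\le r\},\qquad \kappa_r=\frac{(A+b)(Lr)^p}{n},$$
$$\omega_r(\sigma)=\kappa_r^{1/2}\sigma^{1-p/2}+B^{(2-p)/(2+p)}\kappa_r^{2/(2+p)}.$$
For $p>0$, let $\mathcal W$ consist of all $w\in[1,W]^n$ such that
$$|\langle Rw-1,\widehat m_u\rangle_n|\le C_*\,\omega_r(\|\widehat m_u\|_n)\quad\text{for all }u\in\mathcal U_r,\ r=1,2,4,\dots,2^{J-1}. \tag{3.1}$$
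The constant $C_*$ depends only on $(p,W)$ and is chosen in Appendix B.2.

For $p=0$, let $\Pi$ be the empirical orthogonal projection onto the span of the $2A$ functions $\widehat m_u$ for which $u$ is the indicator of a cell and a label. In this case, $\mathcal W$ consists of all $w\in[1,W]^n$ such that
$$\|\Pi(Rw-1)\|_n\le3W\{(A+b)/n\}^{1/2}. \tag{3.2}$$
This single constraint implies (3.1) with $C_*=3W$.

In both cases $\mathcal W$ is compact and convex. The balancing weights are
$$\widetilde w\in\arg\min_{w\in\mathcal W}\|R(w-\widehat w)\|_{n,s}, \tag{3.3}$$
with $\widetilde w=\widehat w$ if $\mathcal W$ is empty. We choose the minimizer as a measurable function of $(R_i,V_i)_{i\le n}$.

### 3.2. The kernel machine

Write $\widetilde{\mathbb P}_nu=n^{-1}\sum_iR_i\widetilde w_i\,u(X_i,Y_i)$. The balanced kernel machine is
$$\widehat f=\arg\min_{f\in\mathcal H}\ \lambda\|f\|_{\mathcal H}^2+\widetilde{\mathbb P}_n\phi\{Yf(X)\}. \tag{3.4}$$
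Its double robustness comes from the following inequality.

**Theorem 3.1.** *Under Assumptions 1–3, with probability at least $1-5Je^{-b}$, for all $r=1,2,4,\dots,2^{J-1}$ and $u\in\mathcal U_r$,*
$$|\widetilde{\mathbb P}_nu-\mathrm Pu|\le C\omega_r(\|u\|_2)+C\widehat\delta_\pi\min\left\{\|\widehat m_u-m_u^0\|_n,\ \|u\|_2+B\widehat\delta_\pi\right\}.$$
*If $s=\infty$, then $\|u\|_1$ may be included in the minimum. The constant $C$ depends only on $(p,W)$.*

**Remark 3.1.** *The stochastic term involves the norm of $u$ under the true distribution only. This is why fast rates remain possible when $\widehat F$ is singular with respect to $F^0$.*

## 4. Theoretical results

### 4.1. Excess risk

Define the imputation error over the loss class by $\Delta=\sup_{u\in\mathcal U_\Lambda}\|\widehat m_u-m^0_u\|_n$, and put $\kappa=(A+b)L^p/(n\lambda^{p/2})$.

**Theorem 4.1.** *Let Assumptions 1–4 hold. Fix $f_0\in\mathcal H$ with $\|f_0\|_{\mathcal H}\le\Lambda$, and put $B_0=\sup_{x,y}\phi\{yf_0(x)\}$. With probability at least $1-6Je^{-b}$,*
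$$\psi\{\mathcal R(\widehat f)-\mathcal R^*\}\le C\left[a_\lambda(f_0)+\epsilon_{n,\lambda,b}+\min\left\{\widehat\delta_\pi\Delta,\ (\Gamma\widehat\delta_\pi^2)^{1/(2-\vartheta)}+B\widehat\delta_\pi^2\right\}\right],$$
*where $C$ depends only on $(p,W)$, $a_\lambda(f_0)=\lambda\|f_0\|_{\mathcal H}^2+\mathcal R_\phi(f_0)-\mathcal R_\phi^*$, and*
$$\epsilon_{n,\lambda,b}=(\Gamma^{1-p/2}\kappa)^{2/(4-p-2\vartheta+\vartheta p)}+B^{1-p/2}\kappa+\frac{B_0b}n+\lambda .$$

**Remark 4.1.** *(i) The first two terms contain neither working model. They have the form of the complete-data bound in Steinwart and Christmann (2008, Theorem 7.23). In contrast, the approximation error of Liu and Goldberg (2023) is that of their augmented loss.*

*(ii) Suppose that $\mathcal X$ is a box, $d_2=1$, and $k$ is twice continuously differentiable. Integration by parts gives $\Delta\le C_{k,\mathcal X}L\Lambda\widehat\delta_F$, which is the order used in their equation (C.25). The factor $n^{-\min(\rho_1,\rho_2)}$ in (1.1) then becomes $n^{-\rho_1}$ if the imputation model is correct, $n^{-\rho_2}$ if the propensity model is correct, and $n^{-\rho_1-\rho_2}$ if both are.*

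### 4.2. Universal consistency

Partition $\mathcal X_1$ into $A'=o(n)$ cells whose maximal diameter tends to zero. Let $\Pi'$ be the empirical projection onto the functions of $(x_1,y)$ that are constant on each cell for each $y$. In this subsection only, add to $\mathcal W$ the constraint (3.2) with $(\Pi',A')$ in place of $(\Pi,A)$.

**Theorem 4.2.** *Let Assumptions 1 and 3(i) hold, let $k$ be universal, and let $\phi$ be the hinge or quadratic loss. Take $s=2$, $b=1+\log n$, and $\lambda\to0$ with $n\lambda^{p/2}/\log n\to\infty$. If $\|\widehat\pi-\pi^*\|_2\to0$ in probability for some function $\pi^*$, then $\mathcal R(\widehat f)\to\mathcal R^*$ in probability. Neither working model needs to be correct.*

### 4.3. Minimax rate

Let $\mathcal X=[0,1]^d$. For a Bayes classifier $f^*:\mathcal X\to\{-1,1\}$, put
$$\operatorname{dist}(x)=\inf\{\|x-x'\|_\infty:f^*(x')\ne f^*(x)\},\qquad\inf\emptyset=\infty.$$

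**Assumption 5.** *For given $q\ge0$, $\gamma>0$, and $C_0$, there is a Bayes classifier such that, for all $t>0$,*
$$\mathrm P\{|g(X)|\le t\}\le C_0t^q,\qquad \mathrm E\big[|g(X)|\,I\{\operatorname{dist}(X)\le t\}\big]\le C_0t^\gamma .$$

These are the noise condition of Tsybakov (2004) and the margin-noise condition of Steinwart and Christmann (2008, Chap. 8). No density is assumed for $X$.

For $\delta_\pi,\delta_F\in[0,1]$, let $\mathcal P(\delta_\pi,\delta_F)$ be the set of all $(\mathrm P,\pi^0,\widehat\pi,\widehat F)$ that satisfy Assumptions 1 and 5 with $\|e_\pi\|_s\le\delta_\pi$ and $\|e_F\|_s\le\delta_F$. The value one places no restriction on the accuracy of a model. With $\alpha$ as in (1.2), define
$$\varepsilon_n(\delta_\pi,\delta_F)=\max\left[n^{-\alpha},\ \min\left\{\delta_\pi^\zeta,(\delta_\pi\delta_F)^{\gamma/(\gamma+d_2)}\right\}\right],\qquad
\zeta=\begin{cases}1+q,&s=\infty,\\[2pt] \dfrac{2(1+q)}{2+q},&s=2.\end{cases}$$

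We now construct the classifier. A *level* is an integer $N\in\{1,2,4,\dots\}$ with $N\le n^{\alpha/\gamma}$, and $\bar N$ is the largest level. At level $N$, partition $\mathcal X$ into $N^d$ dyadic cubes, and let $z_N(x)$ be the centre of the cube containing $x$. Let $\widehat f_N$ be the machine (3.4) with the hinge loss, $\lambda=1/n$, $b=1+2\log n$, and the binned Gaussian kernel
$$k_N(x,x')=\exp\{-N^2\|z_N(x)-z_N(x')\|^2\}.$$
Here $p=0$ and $A=N^d$. Let $\widehat{\mathcal R}_N(f)=\widetilde{\mathbb P}_n\ell_f$, computed with the weights of level $N$. Let $\mathcal C_N$ be the set of $[-1,1]$-valued functions that are constant on the cubes.

Fine levels amplify the imputation error by an unknown amount. We therefore require the fine fits to be compatible with the coarse ones. Call a level $N'$ *feasible* if there are $c\in\mathcal C_{\bar N}$ and $c_N\in\mathcal C_N$ such that, at every level $N\le N'$,
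$$\sup_x|2c_N(x)-c(x)|\le1,\qquad \widehat{\mathcal R}_N(c_N)\le\widehat{\mathcal R}_N(\widehat f_N)+C_\dagger N^{-\gamma}. \tag{4.1}$$
The constant $C_\dagger$ is given in Appendix B.5 and depends only on $(q,\gamma,d,C_0,W)$. Let $\widetilde f$ be the function $c$ of a solution at the largest feasible level, or zero if no level is feasible.

**Theorem 4.3.** *Let $c_\ell\le1/4$ and $C_0\ge\max(2^q,2\cdot32^\gamma)$. There is a constant $C$, depending only on $(q,\gamma,d,C_0,W)$, such that the following hold for all $n\ge1$ and $\delta_\pi,\delta_F\in[0,1]$.*

*(i) The classifier $\widetilde f$, which does not use $\delta_\pi$ or $\delta_F$, satisfies*
$$\sup_{\mathcal P(\delta_\pi,\delta_F)}\mathrm E\{\mathcal R(\widetilde f)-\mathcal R^*\}\le C\,\varepsilon_n(\delta_\pi,\delta_F).$$
*So does the single machine $\widehat f_N$, at the largest level with $N^{-\gamma}\ge\varepsilon_n(\delta_\pi,\delta_F)$.*

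*(ii) Every classifier $f_n$ built from the sample, $\widehat\pi$, $\widehat F$, $\delta_\pi$, and $\delta_F$ satisfies*
$$\sup_{\mathcal P(\delta_\pi,\delta_F)}\mathrm E\{\mathcal R(f_n)-\mathcal R^*\}\ge C^{-1}\varepsilon_n(\delta_\pi,\delta_F).$$

For uniform errors $n^{-\rho_1}$ and $n^{-\rho_2}$, the minimax rate is thus $n^{-\min(\alpha,\beta)}$, where $\beta$ is as follows.

| Correct model | $(\delta_\pi,\delta_F)$ | $\beta$ |
|---|---|---|
| Imputation | $(1,n^{-\rho_1})$ | $\rho_1\gamma/(\gamma+d_2)$ |
| Propensity score | $(n^{-\rho_2},1)$ | $(1+q)\rho_2$ |
| Both | $(n^{-\rho_2},n^{-\rho_1})$ | $\max\{(1+q)\rho_2,\ (\rho_1+\rho_2)\gamma/(\gamma+d_2)\}$ |

For example, a correct propensity model with $\rho_2=1/2$ gives the complete-data rate whatever the imputation model. That rate approaches $n^{-1}$ for large $q$ and $\gamma$, whereas (1.1) is at least of order $n^{-1/2}$.

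**Remark 4.2.** *(i) If $e_F$ is the total variation distance, Theorem 4.3 holds with the exponent $\gamma/(\gamma+d_2)$ replaced by one. The proofs are unchanged, except that the factors $N^{d_2}$ in (B.5) and $N^{-d_2}$ in (B.10) disappear. The fractional power is therefore due to the weaker metric.*

*(ii) Knowledge of $\gamma$ cannot be dropped as well. Run the construction leading to (B.11) with some $\gamma'<\gamma$, $\delta_\pi=1$, and $\delta_F=n^{-\rho}$ for small $\rho>0$. Its null distribution has exact working models, and its alternatives satisfy Assumption 5 with exponent $\gamma$. A classifier that is rate optimal for $\gamma'$ with exact models therefore has risk at least of order $\delta_F^{\gamma'/(\gamma'+d_2)}$ at some alternative. This is polynomially larger than the optimal rate for $\gamma$.*

## 5. Concluding remarks

We obtained a product-type oracle inequality for kernel machines with missing covariates and the minimax rate of doubly robust classification. The two working models play different roles. Low noise reduces the effect of a propensity error, while the number of missing covariates magnifies the effect of an imputation error.

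The lower bound treats the models as black boxes and allows any covariate distribution. Further structure, such as smoothness of $\pi^0$, can permit faster rates. For $p>0$, the program (3.3) has infinitely many constraints, and we do not claim an efficient algorithm for it. The classifiers of Theorem 4.3 need only the finite programs below, whose numerical performance remains to be studied.

## Appendix A: Computation details of the classifiers in Sect. 4.3

At level $N$, the projection $\Pi$ is determined by the probabilities that $\widehat F(\cdot\mid V_i)$ assigns to the $N^{d_2}$ cubes of $\mathcal X_2$. Problem (3.3) is then a second-order cone program with $O(n)$ variables.

Given the weights, $\widehat f_N=\sum_{i:R_i=1}a_iY_ik_N(\cdot,X_i)$, where $a$ maximizes
$$\sum_ia_i-\frac12\sum_{i,j}a_ia_jY_iY_jk_N(X_i,X_j)\quad\text{subject to}\quad 0\le a_i\le\frac{\widetilde w_i}{2\lambda n}.$$
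The sums run over the complete records.

Finally, $\ell_c(x,y)=1-yc(x)$ for $c\in\mathcal C_N$, and $\bar N^d\le n$. Hence (4.1) is a linear feasibility problem with $O(n)$ variables. There are $O(\log n)$ levels.

## Appendix B: Proofs

The constant $C$ may change from line to line.

### B.1. An auxiliary lemma

We use a standard localization bound, stated for variables that need not be identically distributed.

**Lemma B.1.** *Let $Z_1,\dots,Z_n$ be independent, let $r,K\ge1$, and let $\mathcal G$ be a separable class of functions bounded by $K\min(B,Lr)$. If $p>0$, suppose that $\log\mathcal N(\mathcal G,\epsilon,L_2(Q))\le KA(Lr/\epsilon)^p$ for all $Q$ and $\epsilon$. If $p=0$, suppose that $\mathcal G$ spans a space of dimension at most $KA$. Put $\sigma_h^2=n^{-1}\sum_i\mathrm Eh^2(Z_i)$. With probability at least $1-e^{-b}$,*
$$\Big|\frac1n\sum_i\{h(Z_i)-\mathrm Eh(Z_i)\}\Big|\le C_{K,p}\,\omega_r(\sigma_h)\quad\text{for all }h\in\mathcal G.$$

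*Proof.* Divide the functions by $K\min(B,Lr)$, and put $\kappa'=\kappa_r/\min(B,Lr)^p\ge(A+b)/n$. It suffices to prove the bound $C\omega(\sigma_h)$ for the rescaled class, where
$$\omega(\sigma)=\kappa'^{1/2}\sigma^{1-p/2}+\kappa'^{2/(2+p)}.$$
We may assume that $\kappa'\le1$.

Let $T(\sigma)$ be the supremum of the absolute centred average over the functions with $\sigma_h\le\sigma$. Talagrand's inequality for independent variables and functions bounded by one (Massart, 2000) states that, with probability at least $1-e^{-x}$,
$$T(\sigma)\le2\mathrm ET(\sigma)+C\sigma(x/n)^{1/2}+Cx/n. \tag{B.1}$$

Case I: $p>0$. Let $\operatorname{Rad}$ be the expected Rademacher supremum over the same functions. By symmetrization and contraction, $\mathrm ET(\sigma)\le2\operatorname{Rad}$ and $\mathrm E\sup\mathbb P_nh^2\le\sigma^2+8\operatorname{Rad}$. Dudley's entropy bound and Jensen's inequality give
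$$\operatorname{Rad}\le C\kappa'^{1/2}(\sigma^2+8\operatorname{Rad})^{1/2-p/4},$$
so $\operatorname{Rad}\le C\omega(\sigma)$.

Apply (B.1) at each $\sigma=2^{-j}\ge\kappa'^{1/(2+p)}$, $j\ge0$, with $x=b+j+1\le Cn\kappa'\sigma^{-p}$. Outside an event of probability at most $e^{-b}$, we get $T(\sigma)\le C\omega(\sigma)$ at all these values. For each $h$, one of them lies between $\sigma_h$ and $2\max\{\sigma_h,\kappa'^{1/(2+p)}\}$, which proves the claim.

Case II: $p=0$. Enlarge the class to all functions in its span that are bounded by one. Expansion in an orthonormal basis gives $\mathrm ET(\sigma)\le\sigma(KA/n)^{1/2}$. By (B.1), $T(\kappa'^{1/2})\le C\kappa'$ with probability at least $1-e^{-b}$. If $\sigma_h>\kappa'^{1/2}$, apply this bound to $\kappa'^{1/2}h/\sigma_h$. □

### B.2. Proof of Theorem 3.1

*Proof.* Fix $r$. The functions in $\mathcal U_r$ are bounded by $\min(B,2Lr)$, and this class satisfies the hypotheses of Lemma B.1. Up to the value of $K$, the hypotheses are preserved by $u\mapsto|u|$, by $u\mapsto u^2/B$, and by multiplication by a fixed function bounded by $W$. They are also preserved by $u\mapsto m_u^0$ and $u\mapsto\widehat m_u$. For $p>0$, this follows from Jensen's inequality and the uniformity in $Q$. For $p=0$, it follows from linearity.

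*Step 1: the true weights are feasible.* Given $V_1,\dots,V_n$, the variables $R_iw^0(V_i)-1$ are independent and centred, with range at most $W$. For $p>0$, apply Lemma B.1 conditionally to the functions $(Rw^0-1)\widehat m_u$. For a suitable $C_*=C_*(p,W)$, the vector $w^0$ then satisfies (3.1) at radius $r$ with probability at least $1-e^{-b}$.

For $p=0$, take a $1/2$-net of the unit sphere in the range of $\Pi$, with at most $5^{2A}$ points. By Hoeffding's inequality, $w^0$ violates (3.2) with probability at most $5^{2A}e^{-9(A+b)/2}\le e^{-b}$.

Suppose from now on that $w^0\in\mathcal W$, and put $D=R(\widetilde w-w^0)$. By (3.3) and (3.1),
$$\|D\|_n\le\|D\|_{n,s}\le2W^2\widehat\delta_\pi,\qquad |\langle D,\widehat m_u\rangle_n|\le2C_*\omega_r(\|\widehat m_u\|_n). \tag{B.2}$$

*Step 2: the stochastic terms.* Write $\widetilde{\mathbb P}_nu-\mathrm Pu=T_1+T_2+T_3$, where
$$T_1=\mathbb P_n\{R\widetilde w(u-m_u^0)\},\qquad T_2=\mathbb P_n(Rw^0m_u^0)-\mathrm Pu,\qquad T_3=\langle D,m_u^0\rangle_n .$$
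With $\tau=(B^2\kappa_r)^{1/(2+p)}$, we have
$$\tau^2\le B\omega_r(\sigma)=\tau^{1+p/2}\sigma^{1-p/2}+\tau^2\le\sigma^2+2\tau^2.$$
Put $\widehat\sigma_u^2=\mathbb P_nm^0_{u^2}$. Lemma B.1 applied to $m^0_{u^2}/B$ gives $\widehat\sigma_u^2\le\|u\|_2^2+CB\omega_r(\|u\|_2)$. Consequently,
$$\|m_u^0\|_n\le\widehat\sigma_u\le C(\|u\|_2+\tau),\qquad \omega_r(\widehat\sigma_u)\le C\omega_r(\|u\|_2). \tag{B.3}$$

Given $(R_i,V_i)_{i\le n}$, the weights are fixed. By MAR, the $X_{2i}$ are then independent with laws $F^0(\cdot\mid V_i)$. Lemma B.1 with $Z_i=(R_i\widetilde w_i,X_i,Y_i)$ gives
$$|T_1|\le C\omega_r(W\widehat\sigma_u)\le C\omega_r(\|u\|_2).$$
Two unconditional applications give
$$|T_2|\le C\omega_r(\|u\|_2),\qquad \mathbb P_nm^0_{|u|}\le\|u\|_1+C\omega_r(\|u\|_2). \tag{B.4}$$
Over all radii, the exceptional events have total probability at most $5Je^{-b}$.

*Step 3: the nuisance term.* Put $\Delta_u=\|\widehat m_u-m^0_u\|_n$. If $\|m_u^0\|_n\le\Delta_u$, then $|T_3|\le\|D\|_n\Delta_u$. Otherwise $\|\widehat m_u\|_n\le2\widehat\sigma_u$, and (B.2) and (B.3) give
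$$|T_3|\le|\langle D,\widehat m_u\rangle_n|+\|D\|_n\Delta_u\le C\omega_r(\|u\|_2)+\|D\|_n\Delta_u .$$
This proves the first bound in the minimum.

For the second, (B.3) gives $|T_3|\le C\|D\|_n(\|u\|_2+\tau)$, and
$$\|D\|_n\tau\le B\|D\|_n^2+\tau^2/B\le B\|D\|_n^2+\omega_r(\|u\|_2).$$
For $s=\infty$, combine $|T_3|\le\|D\|_{n,\infty}\mathbb P_nm^0_{|u|}$ with (B.4) and $\|D\|_{n,\infty}\le W$. □

### B.3. Proof of Theorem 4.1

*Proof.* Comparison with the zero function in (3.4) gives $\|\widehat f\|_{\mathcal H}\le\Lambda$. Put
$$u=\ell_{\widehat f}-\ell_{f_0},\qquad h_0(x,y)=\phi\{yf_0(x)\}-\ell_{f_0}(x,y).$$
Then $0\le h_0\le B_0$ and $\mathcal E_\lambda(f_0)+\mathrm Ph_0=a_\lambda(f_0)$. By (3.4) and Assumption 2,
$$\mathcal E_\lambda(\widehat f)\le\mathcal E_\lambda(f_0)+W\mathbb P_nh_0+|\widetilde{\mathbb P}_nu-\mathrm Pu|.$$
Bernstein's inequality gives $\mathbb P_nh_0\le2\mathrm Ph_0+2B_0b/n$ with probability at least $1-e^{-b}$.

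Let $S=\mathcal E_\lambda(\widehat f)+\mathcal E_\lambda(f_0)+\lambda$. The smallest dyadic radius $r\ge1$ that bounds the norms of $\widehat f$ and $f_0$ satisfies $r^2\le4S/\lambda$. Hence $\kappa_r\le4\kappa S^{p/2}$. Also $\|u\|_2^2\le\Gamma S^\vartheta$. Theorem 3.1 now yields
$$\begin{aligned}S\le C\Big[&a_\lambda(f_0)+\lambda+B_0b/n+(\Gamma^{1-p/2}\kappa)^{1/2}S^{\{p+\vartheta(2-p)\}/4}\\&+(B^{1-p/2}\kappa)^{2/(2+p)}S^{p/(2+p)}+\min\{\widehat\delta_\pi\Delta,\ \widehat\delta_\pi\Gamma^{1/2}S^{\vartheta/2}+B\widehat\delta_\pi^2\}\Big].\end{aligned}$$
Every exponent $\nu$ of $S$ on the right is at most $1/2$. Young's inequality gives $CxS^\nu\le S/4+C'x^{1/(1-\nu)}$. Apply it to the three terms containing $S$, rearrange, and use (2.1). □

### B.4. Proof of Theorem 4.2

*Proof.* By Step 1 of Appendix B.2, $w^0$ satisfies the added constraint with probability at least $1-e^{-b}$. Since $J=O(\log n)$, all the preceding bounds hold with probability tending to one. Their proofs use $\widehat\delta_\pi$ only to bound $\|D\|_n$. Theorem 4.1 therefore holds with $\|D\|_n$ in its place.

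For $s=2$, (3.3) is a projection onto a convex set containing $w^0$. Its first-order condition gives
$$\|D\|_n^2\le\langle D,\widehat w-w^0\rangle_n\le W\|\Pi'D\|_n+W\|(I-\Pi')(\widehat w-w^0)\|_n .$$
The first term is at most $6W^2\{(A'+b)/n\}^{1/2}$, which tends to zero. The second tends to zero in probability. Indeed, $\widehat w\to1/\pi^*$ in $L_2(\mathrm P)$, and the piecewise constant functions approximate $1/\pi^*-w^0$ in $L_2(\mathrm P)$. Thus $\|D\|_n\to0$ in probability.

Now take $(\Gamma,\vartheta)=(B^2,0)$ and a fixed $f_0$, and use $\Delta\le2B$. The bound of Theorem 4.1 becomes $C\{\mathcal R_\phi(f_0)-\mathcal R_\phi^*\}+o_p(1)$. By universality, the first term can be made arbitrarily small. □

### B.5. Proof of Theorem 4.3(i)

*Proof.* We may assume that $n$ is large. Note that $1/\alpha=(q+2)/(q+1)+d/\gamma$.

*Step 1: approximation.* The Gram matrix of $k_N$ at the cube centres is the $d$-fold Kronecker power of $(e^{-(i-j)^2})_{i,j\le N}$. The smallest eigenvalue of the latter matrix is at least $1-2\sum_{j\ge1}e^{-j^2}\ge1/5$. Hence every $c\in\mathcal C_N$ satisfies
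$$\|c\|_{\mathcal H}^2\le5^dN^d\le\Lambda^2,\qquad \lambda\|c\|_{\mathcal H}^2\le5^dN^{-\gamma}.$$

For the hinge loss and $|c|\le1$, we have $\mathcal E(c)=\mathrm E(|g|\,|c-f^*|)$. Let $c_N^*$ equal $f^*$ on the cubes where $f^*$ is constant, and zero on the others. On the latter cubes $\operatorname{dist}(x)\le1/N$. Assumption 5 and (3.4) therefore give
$$\mathcal E(c_N^*)\le C_0N^{-\gamma},\qquad \widehat{\mathcal R}_N(\widehat f_N)\le\widehat{\mathcal R}_N(c_N^*)+5^dN^{-\gamma}.$$

*Step 2: deviations.* Put $\vartheta=q/(q+1)$. For every $t>0$,
$$\mathrm E|c-f^*|\le2C_0t^q+\mathcal E(c)/t,$$
so $\mathrm E|c-f^*|\le C\mathcal E(c)^\vartheta$. For $c,c'\in\mathcal C_N$, put $u=\ell_c-\ell_{c'}$ and $S=\mathcal E(c)+\mathcal E(c')$. Then $\|u\|_2^2\le2\|u\|_1\le CS^\vartheta$.

The probability of a cube in $\mathcal X_2$ is a signed sum of $2^{d_2}$ values, or one-sided limits, of the distribution function. Summing over the cubes gives
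$$\|\widehat m_u-m_u^0\|_n\le2^{d_2+1}N^{d_2}\widehat\delta_F. \tag{B.5}$$
At every level, $\{(N^d+b)/n\}^{1/(2-\vartheta)}\le Cn^{-\alpha}$. Moreover, $\zeta=2/(2-\vartheta)$ for $s=2$, and $\zeta=1/(1-\vartheta)$ for $s=\infty$. Theorem 3.1 and Young's inequality thus give
$$\big|\widehat{\mathcal R}_N(c)-\widehat{\mathcal R}_N(c')-\mathcal E(c)+\mathcal E(c')\big|\le\tfrac12\{\mathcal E(c)+\mathcal E(c')\}+C_1\eta_N, \tag{B.6}$$
where $C_1=C_1(q,\gamma,d,C_0,W)$ and
$$\eta_N=\max\big[n^{-\alpha},\min\{\widehat\delta_\pi^\zeta,N^{d_2}\widehat\delta_\pi\widehat\delta_F\}\big].$$
This holds at all levels and for all $c,c'\in\mathcal C_N$, outside an event of probability at most $C/n$. We work outside that event, which contributes at most $C/n$ to the expected excess risk.

Taking $c'=c_N^*$ and using Step 1, we obtain for every $c\in\mathcal C_N$
$$\mathcal E(c)\le2\{\widehat{\mathcal R}_N(c)-\widehat{\mathcal R}_N(\widehat f_N)\}+C(N^{-\gamma}+\eta_N). \tag{B.7}$$

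*Step 3: the single machine.* We have
$$\mathrm E\widehat\delta_\pi^\zeta\le\delta_\pi^\zeta,\qquad \mathrm E(\widehat\delta_\pi\widehat\delta_F)\le\delta_\pi\delta_F. \tag{B.8}$$
For $s=\infty$ this is immediate. For $s=2$ it follows from $\zeta\le2$ and the inequalities of Jensen and Cauchy–Schwarz.

If $N^{-\gamma}\ge\varepsilon_n(\delta_\pi,\delta_F)$, then either $\delta_\pi^\zeta\le N^{-\gamma}$ or $N^{d_2}\delta_\pi\delta_F\le N^{-\gamma}$. Hence $\mathrm E\eta_N\le2N^{-\gamma}$. The claim for $\widehat f_N$ follows from (2.1) and (B.7) with $c=\operatorname{clip}(\widehat f_N)$.

*Step 4: adaptation.* Set $C_\dagger=3C_0/2+C_1$. Let $N_*$ be the largest level with $N_*^{-\gamma}\ge\varepsilon_n(\widehat\delta_\pi,\widehat\delta_F)$. As in Step 3, $\eta_N\le N^{-\gamma}$ for $N\le N_*$.

We claim that $N_*$ is feasible, with $c=c_{\bar N}^*$ and $c_N=c_N^*$. At each point, either $c_N^*=0$ or $c_N^*=c_{\bar N}^*$, so the first constraint in (4.1) holds. The second follows from (B.6) applied to $c_N^*$ and $\operatorname{clip}(\widehat f_N)$.

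The solution that defines $\widetilde f$ therefore contains a function $c_{N_*}$ satisfying (4.1). By (B.7), $\mathcal E(c_{N_*})\le CN_*^{-\gamma}$. Wherever $\operatorname{sign}(\widetilde f)\ne f^*$, we have $f^*\widetilde f\le0$, and the first constraint gives $f^*c_{N_*}\le1/2$. Thus
$$\mathcal R(\widetilde f)-\mathcal R^*=\mathrm E\big[|g|\,I\{\operatorname{sign}(\widetilde f)\ne f^*\}\big]\le2\mathcal E(c_{N_*})\le C\varepsilon_n(\widehat\delta_\pi,\widehat\delta_F).$$
Take expectations over the sample, using (B.8) and Jensen's inequality. □

### B.6. Proof of Theorem 4.3(ii)

*Proof.* We treat the two terms of $\varepsilon_n$ separately. For small $\varepsilon>0$, put $t=\varepsilon^{1/(1+q)}\le1/8$ and $N=2\lceil\varepsilon^{-1/\gamma}\rceil$. Then $N$ is even and $\varepsilon^{-1/\gamma}\le N\le4\varepsilon^{-1/\gamma}$.

Every distribution below has the following form. On a set of probability $t^q/2$, we have $t\le|g|\le3t$ and $\operatorname{dist}\ge1/(8N)$. On the rest of the support, $g=1/2$ and $\operatorname{dist}\ge1/8$.

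Such a distribution satisfies Assumption 5. Indeed, $\mathrm P(|g|\le z)\le(2z)^q$. Moreover, $\mathrm E\{|g|I(\operatorname{dist}\le z)\}$ vanishes for $z<1/(8N)$. It is at most $3\varepsilon/2\le2(32z)^\gamma$ for $1/(8N)\le z<1/8$, and at most $(8z)^\gamma$ for $z\ge1/8$.

**Part I: the sampling term.** Let $\varepsilon=c_0n^{-\alpha}$, with $c_0$ small. Take the grid $\{j/(2N):0\le j<N\}^d$, and shift the first coordinates of its points by distinct amounts in $[0,1/(4N))$. The resulting points $z_j$ are $1/(4N)$-separated and have distinct first coordinates.

Give each $z_j$ mass $t^q/(2N^d)$, and let $g(z_j)=\xi_jt$ with $\xi_j\in\{-1,1\}$. Put the remaining mass at $(1,\dots,1)$, with $g=1/2$. Extend the Bayes classifier to $\mathcal X$ by the nearest support point, and let $\pi^0=\widehat\pi=1/2$.

Here $X_2$ is a fixed function of $X_1$. Hence we can take $\widehat F=F^0$, and this function does not depend on $\xi$. Both working models are exact and reveal nothing about the signs.

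Changing one sign gives a Kullback–Leibler divergence between the sample laws of at most
$$\frac{nt^q}{2N^d}\,t\log\frac{1+t}{1-t}\le2nt^{q+2}N^{-d}\le2n\varepsilon^{1/\alpha}\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under uniform random signs, each $z_j$ is therefore misclassified with probability at least $1/4$. The average excess risk is at least $\varepsilon/8$.

**Part II: the nuisance term.** Assume that $\delta_\pi\delta_F>0$, since otherwise there is nothing to prove. Let
$$\varepsilon=c_0\min\{\delta_\pi^\zeta,(\delta_\pi\delta_F)^{\gamma/(\gamma+d_2)}\}.$$
Put $\mu_1=1$ if $s=\infty$, and $\mu_1=\max(t^q,\delta_\pi^2)$ if $s=2$. Define
$$\mu_2=\frac{t^q}{2\mu_1},\qquad a=\frac{\delta_\pi}{2\mu_1^{1/s}},\qquad \theta=\frac{2t}a .$$
Then $\mu_2,a\le1/2$. For both values of $s$, $\theta\le4\max(\varepsilon^{1/\zeta}/\delta_\pi,t)\le1/2$ when $c_0$ is small.

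*The distributions.* Let $X_1$ be uniform on $[0,1]^{d_1}$, and let $H$ be the set where its first coordinate is at most $\mu_1$. Split $H$ into $2n^2$ slabs of equal volume. Let $\xi(x_1)$ be a sign that is constant on each slab, with $\xi=0$ off $H$. Define the grid $G=\{j/(2N):0\le j<N\}^{d_2}$ and, on it, the checkerboard
$$\chi\{(j_1,\dots,j_{d_2})/(2N)\}=(-1)^{j_1+\dots+j_{d_2}}.$$

Given $X_1=x_1$, let $X_2=(1,\dots,1)$ with probability $1-\mu_2I(x_1\in H)$, and let $g=1/2$ there. For $x_1\in H$ and $x_2\in G$, define
$$\begin{aligned}
\mathrm P_0(X_2=x_2,Y=y\mid x_1)&=\frac{\mu_2}{N^{d_2}}\frac{1+yt}2\{1+2ty\chi(x_2)\},\\
\mathrm P_\xi(X_2=x_2,Y=y\mid x_1)&=\frac{\mu_2}{N^{d_2}}\frac{1+yt}2\{1+\theta\xi(x_1)\chi(x_2)\}.
\end{aligned} \tag{B.9}$$
The propensity score is $1/2$ under $\mathrm P_0$ and $\{1+ay\xi(x_1)\}/2$ under $\mathrm P_\xi$. In all cases, $\widehat\pi=1/2$ and $\widehat F$ is the conditional distribution function under $\mathrm P_0$.

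Since $\chi$ sums to zero, (B.9) defines probability distributions with a common law of $V$. Under this law, $\mathrm P(Y=y\mid X_1)\ge1/8$.

On $H\times G$, we have $g=t$ under $\mathrm P_\xi$, so the constant one is a Bayes classifier. Under $\mathrm P_0$, we have $g=t(1+2\chi)/(1+2t^2\chi)$, whose sign is $\chi$. In this case, extend the Bayes classifier by the point of $G\cup\{(1,\dots,1)\}$ nearest to $x_2$. All these distributions have the form described at the start of the proof.

*The errors of the working models.* Both models are exact under $\mathrm P_0$. Under $\mathrm P_\xi$, we have $\|e_\pi\|_s=a\mu_1^{1/s}/2\le\delta_\pi$.

The sum of $\chi$ over any lower orthant is zero or one, because it factors into one-dimensional alternating sums. Since $2t\le\theta$,
$$e_F(v)\le8\mu_2(\theta+2t)N^{-d_2}I(x_1\in H)\le16\mu_2\theta N^{-d_2}I(x_1\in H). \tag{B.10}$$
For both values of $s$, we have $\mu_1^{2/s}=\mu_1$. Therefore, for $c_0\le1/32$,
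$$\|e_F\|_s\le\frac{64t\mu_1\mu_2}{\delta_\pi N^{d_2}}\le\frac{32\,\varepsilon^{1+d_2/\gamma}}{\delta_\pi}\le\delta_F .$$
All the instances thus belong to $\mathcal P(\delta_\pi,\delta_F)$.

*The observed laws.* Give the slabs independent uniform signs. Since $a\theta=2t$, for $x_1\in H$,
$$\mathrm E_\xi\big[\{1+\theta\xi(x_1)\chi\}\{1+ay\xi(x_1)\}\big]=1+2ty\chi .$$
Given $X_1$, a complete record with $X_2\in G$ therefore has the same probability under the mixture as under $\mathrm P_0$. The same is true for the other complete records and for the incomplete records, whose probabilities are affine in $\xi(x_1)$.

The two laws of the observed sample consequently agree given the values of $X_1$, unless two of these values share a slab. That event has probability at most $1/2$. Hence the total variation distance between the two laws is at most $1/2$.

*The risks.* Let $\nu(f)$ be the proportion of $H\times\{\chi=-1\}$, under the uniform measure, that $f$ labels one. By (B.9), the excess risk is at least $\varepsilon\nu(f)/4$ under $\mathrm P_0$. Under every $\mathrm P_\xi$, it is at least $\varepsilon\{1-\nu(f)\}/8$, because $\theta\le1/2$. The total variation bound gives
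$$\mathrm E_{\mathrm P_0}\{\mathcal R(f_n)-\mathcal R^*\}+\max_\xi\mathrm E_{\mathrm P_\xi}\{\mathcal R(f_n)-\mathcal R^*\}\ge\frac\varepsilon{16}. \tag{B.11}$$
Together with Part I, this proves the theorem. □

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

S. Chenouri, M. Mojirsheibani, and Z. Montazeri. Empirical measures for incomplete data with applications. *Electronic Journal of Statistics*, 3:1021–1038, 2009.

J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382, 1992.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *The Annals of Statistics*, 51:879–908, 2023.

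Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49:3206–3227, 2021.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

N. Kallus. Balanced policy evaluation and learning. In *Advances in Neural Information Processing Systems*, 2018.

O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466, 1991.

T. Liu and Y. Goldberg. Kernel machines with missing covariates. *Electronic Journal of Statistics*, 17:2485–2538, 2023.

P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *The Annals of Probability*, 28:863–884, 2000.

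M. Mojirsheibani and Z. Montazeri. Statistical classification with missing covariates. *Journal of the Royal Statistical Society: Series B*, 69:839–857, 2007.

J. Ray Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

J. M. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

T. Sell, T. B. Berrett, and T. I. Cannings. Nonparametric classification with missing data. *The Annals of Statistics*, 52:1178–1200, 2024.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

T. G. Stewart, D. Zeng, and M. C. Wu. Constructing support vector machines with missing data. *WIREs Computational Statistics*, e1430, 2018.

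A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32:135–166, 2004.

L. van der Laan, M. Carone, and A. Luedtke. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972, 2024.

C. Wu and R. R. Sitter. A model-calibration approach to using complete auxiliary information from survey data. *Journal of the American Statistical Association*, 96:185–193, 2001.

J. R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110:910–922, 2015.
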